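# The size of asymptotically sufficient statistics in nonparametric regression with correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far regression data can be reduced without losing information about the mean, when the errors are Gaussian with a known covariance. Let the class of means be star-shaped, with radius polynomial in the sample size, and otherwise arbitrary. Up to logarithmic factors, the smallest number of bits in an asymptotically sufficient statistic is then the smallest dimension of a data-dependent subspace that passes close to the true mean with high probability. This size is attained by rounding linear functionals that are chosen one after another. For errors whose covariance is comparable to that of white noise or long-memory fractional Gaussian noise, we find the exact order for Besov balls, bounded variation classes and shape-constrained classes. With independent errors and a small fixed tolerance, Lipschitz, monotone and bounded variation means need on the order of $n^{1/2}$, $n^{2/3}$ and $n$ bits, although their metric entropies have the same order. For monotone means, every linear asymptotically sufficient statistic has rank of order $n$.

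**AMS 2000 subject classifications:** Primary 62B15; secondary 62B05, 62G08.

**Keywords and phrases:** asymptotic sufficiency, nonparametric regression, correlated errors, isotonic regression, data compression.

## 1. Introduction

In a regression experiment with a fixed design we observe

$$Y_i=\mu(i/n)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where $\xi$ is a centered Gaussian vector with a known positive definite covariance $\Sigma$. The mean $\mu$, which we identify with the vector of its values, belongs to a class $\mathcal M$. A statistic is asymptotically sufficient if it is exactly sufficient for a model that is uniformly close to (1) in total variation. Such a statistic can replace the data in every decision problem with bounded loss. This paper asks how small it can be.

Brown and Low (1996), Reiss (2008) and Schmidt-Hieber (2014) compare (1) with continuous experiments by approximating $\mathcal M$ with a fixed linear space. Carter (2009) uses the same device for errors whose wavelet coefficients are independent, with variances proportional to $2^{\beta j}$ at level $j$. He shows that slightly more than $n^{(1+\beta)/(2\alpha+\beta)}$ low resolution coefficients are asymptotically sufficient for a Hölder($\alpha$) mean. These arguments give upper bounds only. They leave open whether a nonlinear statistic could be much smaller, as the success of wavelet thresholding might suggest (Johnstone and Silverman, 1997).

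Let $b(\mathcal M,\delta)$ be the smallest number of bits in a statistic that is sufficient up to an error $\delta$, as defined in Section 1.1. Measure distances by $\|x\|_\Sigma=(x^{\mathsf T}\Sigma^{-1}x)^{1/2}$. Let $k(\mathcal M,\delta)$ be the smallest $k$ for which there is a *confidence subspace* of dimension at most $k$, meaning a linear subspace $F(Y)$, depending measurably on the data, such that

$$\sup_{\mu\in\mathcal M}\mathbb P_\mu\{\operatorname{dist}(\mu,F(Y))>\delta\}\le\delta .$$

We show that each of these two quantities controls the other.

**Theorem 1.** *There is a universal constant $C$ such that, for every known $\Sigma$, every bounded $\mathcal M\subset\mathbb R^n$ and every $0<\delta<1/18$,*

$$k(\mathcal M,420\sqrt\delta)\le b(\mathcal M,\delta)+\log_2(4/\delta), \tag{2}$$

$$b(\mathcal M,18\delta)\le C\sum_{j\ge1}j^2\,k(2^{-j}\mathcal M,\delta)+C\log(n/\delta). \tag{3}$$

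*The statistic in (3) is not randomized. It is a function of the rounded values of at most $1+\sum_j2j\,k(2^{-j}\mathcal M,\delta)$ linear functionals of $Y$, each chosen from the preceding values. If $s\mathcal M\subset\mathcal M$ for $0\le s\le1$ and $R=\sup_{\mathcal M}\|\mu\|_\Sigma$, then*

$$b(\mathcal M,18\delta)\le C\,k(\mathcal M,\delta)\log^3(2+R/\delta)+C\log(n/\delta). \tag{4}$$

Consider star-shaped classes with $R$ polynomial in $n$; this includes convex classes that contain the origin. By (2), an asymptotically sufficient statistic with $b_n$ bits yields subspaces of dimension $b_n+O(\log n)$ whose distance from $\mu$ tends to zero in probability, uniformly. By (4), such subspaces of dimension $k_n\ge1$ yield an asymptotically sufficient statistic with $O(k_n\log^3n)$ bits.

The proof has two parts. Lemma 1 extracts a subspace from each value of an arbitrary statistic. Lemma 2 builds a statistic from subspaces without paying for their description.

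When the terms in (3) decay geometrically, no logarithm is lost. The next theorem uses this for three families of classes, defined in Section 1.2. The class $\mathcal B^\alpha_{p,q}$ is a Besov ball. The functions in $\mathcal V_r$ have an $(r-1)$st derivative of bounded variation, and in $\mathcal S_r$ this derivative is also increasing.

**Theorem 2.** *Let $n=2^J\to\infty$, and let $\Sigma$ be known and satisfy condition (7) of Section 1.3 with $-1<\beta\le0$. Put $\alpha'=\alpha-(1/p-1/2)_+$ and $w=2r+\beta$, and define $\gamma$ by*

| class | $\mathcal B^\alpha_{p,q}$, $\alpha>\max(1/p,1/2)$ | $\mathcal S_r$ | $\mathcal V_r$ |
|---|---|---|---|
| $\gamma$ | $\dfrac{1+\beta}{2\alpha'+\beta}$ | $\dfrac{(1+\beta)w}{w^2-1}$ | $\dfrac{1+\beta}{w-1}$ |

*For each class and every sufficiently small fixed $\delta>0$, the following hold for large $n$, with constants that do not depend on $n$.*

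*(a) $b(\mathcal M,\delta)\asymp n^\gamma$. If $\gamma<1$, asymptotically sufficient statistics with $b_n$ bits exist if and only if $b_n/n^\gamma\to\infty$.*

*(b) Every experiment within Le Cam distance $\delta$ of (1) has at least $2^{cn^\gamma}$ sample points.*

*(c) For $\mathcal S_r$, every $\delta$-sufficient linear statistic has rank at least $cn^{(1+\beta)/(w-1)}$.*

For Hölder classes, no statistic can improve on the exponent in Carter (2009). For Besov balls with $p<2$ the exponent involves $\alpha'$ and not $\alpha$, so the advantage that thresholding has in estimation does not carry over to sufficiency.

Shape constraints behave differently. For monotone means $\gamma=(2+\beta)/(3+\beta)$, while linear statistics cannot reduce the order of the data at all. For convex means and $\beta=0$ the exponent is $4/15$.

The exponents are not determined by metric entropy or by Kolmogorov widths. When $\beta=0$, the Lipschitz, monotone and bounded variation classes have $\gamma=1/2$, $2/3$ and $1$. All three have $L_2$ entropy of order $1/\varepsilon$ (Birman and Solomjak, 1967), and the last two have widths of the same order because $\mathcal S_1\subset\mathcal V_1\subset\mathcal S_1-\mathcal S_1$.

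The closest earlier result that we know is that of Hayashi and Tan (2018), who found that approximately sufficient statistics for regular $d$-parameter families need $(d/2)\log n$ bits to first order. Zhu and Lafferty (2018) studied the number of bits needed for one decision problem, estimation over a Sobolev ball, where $n^{1/(2\alpha+1)}$ are enough. The techniques that we borrow are credited where they are used.

Section 2 proves (2), and Section 3 completes the proof of Theorem 1. Theorem 2 is proved in Section 4, using bounds from Sections 5 and 6.

### 1.1. Asymptotic sufficiency

We work with $X=\Sigma^{-1/2}Y=\theta+Z$, where $Z$ is standard normal and $\theta$ lies in $\Theta=\Sigma^{-1/2}\mathcal M$. The norm $\|\cdot\|_\Sigma$ becomes the Euclidean norm $|\cdot|$. Write $P_\theta=\mathcal N(\theta,I)$, with density $p_\theta$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

A statistic $T$ is *$\delta$-sufficient* if it is sufficient for some family of distributions $\{Q_\theta\}$ with $\sup_\theta\|P_\theta-Q_\theta\|\le\delta$. It is asymptotically sufficient if this holds with $\delta\to0$. This is the notion of Le Cam (1974) that is used in Carter (2009). The number $b(\mathcal M,\delta)$ is the least $b$ such that some $\delta$-sufficient statistic takes at most $2^b$ values.

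Suppose that $T$ is $\delta$-sufficient and takes finitely many values. Let $H_t$ be the conditional distribution of $X$ given $T=t$ under the $Q_\theta$. The laws of $T$ under $P_\theta$ and $Q_\theta$ are within $\delta$, so

$$\sum_tP_\theta(T=t)\,\|P_\theta(\cdot\mid T=t)-H_t\|\le2\delta . \tag{5}$$

Write $P^T_\theta$ for the law of $T$. Every $\delta$-sufficient statistic satisfies

$$\|P^T_\theta-P^T_{\theta'}\|\ge\|P_\theta-P_{\theta'}\|-4\delta\qquad\text{for all }\theta,\theta'\in\Theta. \tag{6}$$

Two experiments are within Le Cam distance $\delta$ if each can be reproduced from the other by a Markov kernel with total variation error $\delta$ (Le Cam, 1964). If an experiment is this close to (1), then (6) holds for the randomized statistic $T$ that reproduces it.

### 1.2. Classes of means

The class $\mathcal B^\alpha_{p,q}$ is a ball of fixed radius in the Besov space $B^\alpha_{p,q}[0,1]$, with $1\le p,q\le\infty$ and $\alpha>\max(1/p,1/2)$. Hölder and Lipschitz balls lie between two such balls with $p=\infty$.

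For an integer $r\ge1$, the class $\mathcal V_r$ consists of the functions

$$\mu(t)=\sum_{i<r}c_it^i+\int_{(0,1]}(t-u)_+^{r-1}\,d\nu(u),$$

where $|c_i|\le1$ and $\nu$ is a signed measure of total variation at most one. We read $(t-u)^0_+$ as $1\{t\ge u\}$. The class $\mathcal S_r$ is the subclass with $\nu\ge0$. Thus $\mathcal S_1$ consists of bounded increasing functions, and $\mathcal S_2$ of convex functions with bounded slopes.

### 1.3. Error structure

Theorem 1 needs no condition on $\Sigma$. For Theorem 2, a *block* $I$ is a dyadic interval $(x,x+\ell]$ with $\ell\ge1/n$, and it contains $\#I=n\ell$ design points. Let $\Sigma_0$ have the discrete Haar basis as its eigenvectors, with eigenvalue $(\#I)^{-\beta}$ for the wavelet on $I$ and $n^{-\beta}$ for the constant. We assume that, for a fixed $c_0$,

$$c_0^{-1}\Sigma_0\le\Sigma\le c_0\Sigma_0 . \tag{7}$$

This covers the Haar model in Section 7 of Carter (2009). The wavelet coefficients need not be independent, however. Lemma 5 shows that (7) holds for all stationary errors whose spectral density lies between two positive multiples of $|\lambda|^\beta$. Fractional Gaussian noise with Hurst index $(1-\beta)/2$ is an example. We write $\tau=1+\beta$ and $N=n^\tau$.

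## 2. From a sufficient statistic to a subspace

If $T$ is nearly sufficient, then the likelihood ratio of two plausible means is nearly constant on a cell of $T$. The cell then lies mostly in a thin slab. A cell of substantial probability cannot do this in many independent directions. The argument is in the spirit of the rectangle bounds of communication complexity (for example Sherstov, 2012).

**Lemma 1.** *If $T$ is $\delta$-sufficient and takes at most $2^b$ values, then there are subspaces $F_t$ of dimension at most $b+\log_2(4/\delta)$ such that, for all $\theta\in\Theta$,*

$$P_\theta\{\operatorname{dist}(\theta,F_T)>420\sqrt\delta\}\le420\sqrt\delta .$$

*Proof.* Put $\eta=\sqrt\delta$. We may assume $\eta\le1/32$. Call $\theta\in\Theta$ *compatible* with $t$ if

$$P_\theta(T=t)\ge\delta2^{-b}\quad\text{and}\quad\|P_\theta(\cdot\mid T=t)-H_t\|\le\eta .$$

By (5) and Markov's inequality, $\theta$ is compatible with $T$ with $P_\theta$-probability at least $1-3\eta$. It is therefore enough to find, for each $t$, a subspace within $420\eta$ of all the compatible means.

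Fix $t$ and a compatible $\theta_0$; if there is none, take $F_t=\{0\}$. Let $\theta_0+u$ also be compatible. The density of $P_{\theta_0+u}(\cdot\mid T=t)$ with respect to $P_{\theta_0}(\cdot\mid T=t)$ has the form $g(x)=\exp(\langle u,x\rangle-c_u)$, and it satisfies $\mathbb E|g-1|\le4\eta$. Hence $|g-1|\le16\eta$ with conditional probability at least $3/4$. The slab

$$A_u=\{x:|\langle u,x\rangle-c_u|\le32\eta\}$$

consequently has $P_{\theta_0}(A_u\mid T=t)\ge3/4$.

Suppose that $u_1,\dots,u_k$ are such vectors, each at distance more than $420\eta$ from the span of the preceding ones. Let $A$ be the event that $X$ lies in at least half of their slabs. Markov's inequality gives $P_{\theta_0}(A\mid T=t)\ge1/2$, so $P_{\theta_0}(A)\ge\delta2^{-b-1}$.

On the other hand, work under $P_{\theta_0}$ and condition on $\langle u_1,X\rangle,\dots,\langle u_{i-1},X\rangle$. Then $\langle u_i,X\rangle$ is normal with standard deviation above $420\eta$. So $A_{u_i}$ has conditional probability at most $64/(420\sqrt{2\pi})<1/16$, and

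$$P_{\theta_0}(A)\le2^k16^{-k/2}=2^{-k}.$$

Thus $k\le b+\log_2(2/\delta)$. Take a maximal sequence $u_1,\dots,u_k$, and let $F_t$ be the span of these vectors and $\theta_0$. ∎

## 3. From subspaces to a sufficient statistic

A confidence subspace depends on all of the data, and recording it may cost as much as recording $X$. We will compute each subspace from a simulated observation, made out of what has already been recorded. This iterates the localization by a preliminary estimator that is used in Nussbaum (1996).

In this section $0<\delta<1/18$ and $k_j=k(2^{-j}\mathcal M,\delta)$. We first allow the statistic to use a random seed.

**Lemma 2.** *There is a random seed $\omega$, independent of $X$, and for each $\omega$ a statistic $T_\omega$ with at most $2^B$ values, where $B\le C\sum_jj^2k_j+C\log(1/\delta)$, with the following property. If*

$$Q^\omega_\theta=\sum_tP_\theta(T_\omega=t)\,P_0(\cdot\mid T_\omega=t),$$

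*then $\mathbb E_\omega\|P_\theta-Q^\omega_\theta\|\le7\delta$ for every $\theta\in\Theta$.*

*Proof.* The seed consists of all the auxiliary random variables below. Each of them is drawn independently.

*Two ingredients.* By the definition of $k_j$, an observation from $\mathcal N(\theta,4^jI)$ yields a subspace of dimension at most $k_j$ that is within $2^j\delta$ of $\theta$ with probability at least $1-\delta$. Put $v_j=4^j/(2j)$, so that $v_j\ge2$. If $W\sim\mathcal N(\theta,v_jI)$ and $\zeta^1,\dots,\zeta^{2j}$ are standard normal vectors, then the vectors $W+2^j(\zeta^i-\bar\zeta)$ are independent $\mathcal N(\theta,4^jI)$. The sum of their $2j$ subspaces is a randomized rule $F_j(W)$ with

$$\dim F_j(W)\le2jk_j,\qquad\mathbb P\{\operatorname{dist}(\theta,F_j(W))>2^j\delta\}\le\delta^{2j}. \tag{8}$$

The second ingredient is a way of rounding that has an exactly Gaussian error (Agustsson and Theis, 2020; Hegazy and Li, 2022). Given $\sigma>0$, draw $V\sim\chi_3$ and $U$ uniform on $[-\frac12,\frac12]$, and use the mesh $m=2\sigma V$. For a real number $x$, record the integer $q$ nearest to $x/m+U$ and put $y=m(q-U)$. Given $V$, the error $y-x$ is uniform on $[-\sigma V,\sigma V]$. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Therefore $y-x\sim\mathcal N(0,\sigma^2)$, whatever $x$ is.

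*The construction.* Let $L$ be the least positive integer with $\sup_\Theta|\theta|\le2^{L+1}\delta$, and put $G_{L+1}=\{0\}$. We carry out stages $j=L,L-1,\dots,1$.

At the start of stage $j$ we have a subspace $G_{j+1}$ with an orthonormal basis $e_1,\dots,e_d$. Each $\langle e_a,X\rangle$ has been rounded with some $\sigma_a\le1$, giving $q_a$ and $y_a$. Complete the basis to an orthonormal basis $e_1,\dots,e_n$, draw standard normal variables $\zeta_1,\dots,\zeta_n$, and form

$$W=\sum_{a\le d}\Big(y_a+\sqrt{v_j-1-\sigma_a^2}\;\zeta_a\Big)e_a+\sqrt{v_j}\sum_{a>d}\zeta_ae_a .$$

Set $G_j=G_{j+1}+F_j(W)$. Extend $e_1,\dots,e_d$ to an orthonormal basis of $G_j$ by a fixed measurable rule. Round the new coordinates of $X$ with $\sigma_a=4^{-j}$.

For now let $T_\omega$ be the sequence of all the integers $q_a$. Given $\omega$, each $e_a$ is a function of the earlier integers.

*The subspaces stay close to $\theta$.* Each $e_a$ is orthogonal to its predecessors and is determined by the past. So $Z_a=\langle e_a,Z\rangle$ is standard normal and independent of the past.

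At stage $j$, let $\rho$ be the component of $\theta$ orthogonal to $G_{j+1}$, and put $W^*=W+\rho$. Then $W^*-\theta=\sum_{a\le n}g_ae_a$. If $\zeta_a$ is revealed together with the $a$th coordinate, then $e_a$ is predictable and $g_a$ is $\mathcal N(0,v_j)$ given the past. For a fixed vector $x$, successive conditioning shows that

$$\exp\Big(i\sum_ag_a\langle e_a,x\rangle+\tfrac12v_j\sum_a\langle e_a,x\rangle^2\Big)$$

has mean one. Since $\sum_a\langle e_a,x\rangle^2=|x|^2$, it follows that $W^*\sim\mathcal N(\theta,v_jI)$. Thus (8) applies to $W^*$.

Given the earlier stages, the laws of $W$ and $W^*$ differ by the shift $\rho$, in directions where the noise is $\mathcal N(0,v_jI)$. Their likelihood ratio has second moment $\exp(|\rho|^2/v_j)$. This is at most $\exp(8j\delta^2)$ when $|\rho|\le2^{j+1}\delta$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{\operatorname{dist}(\theta,G_{j+1})\le2^{j+1}\delta,\ \operatorname{dist}(\theta,G_j)>2^j\delta\}\le\delta^je^{4j\delta^2}\le(2\delta)^j .$$

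Let $\mathcal G$ be the event that $\operatorname{dist}(\theta,G_j)\le2^j\delta$ for all $1\le j\le L+1$. Summing over $j$ gives $\mathbb P(\mathcal G)\ge1-4\delta$.

*The cells carry little information.* Fix $\omega$ and a value $t$. The cell $\{T_\omega=t\}$ is a box: it confines each recorded coordinate to an interval of length $m_a$, and it leaves $G_1^\perp$ free. Under $P_0(\cdot\mid T_\omega=t)$ the coordinates are therefore independent. Put $\theta_a=\langle e_a,\theta\rangle$. The Kullback–Leibler divergence of this law from $P_\theta(\cdot\mid T_\omega=t)$ is

$$\log\mathbb E_0[e^{\langle\theta,X\rangle}\mid t]-\mathbb E_0[\langle\theta,X\rangle\mid t]\le\frac18\sum_a\theta_a^2m_a^2+\frac12\operatorname{dist}(\theta,G_1)^2, \tag{9}$$

by Hoeffding's lemma.

If $\operatorname{dist}(\theta,G_{j+1})\le2^{j+1}\delta$, then the coordinates added at stage $j$ have $\sum\theta_a^2\le4^{j+1}\delta^2$. Their meshes are drawn afterwards, and $\mathbb Em_a^2=12\cdot16^{-j}$. The expectation of (9) on $\mathcal G$ is thus at most $\sum_j6\delta^24^{-j}+2\delta^2\le4\delta^2$. Pinsker's inequality now gives

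$$\mathbb E\Big[1_{\mathcal G}\,\|P_\theta(\cdot\mid T_\omega)-P_0(\cdot\mid T_\omega)\|\Big]\le\sqrt2\,\delta . \tag{10}$$

*Counting bits.* Use a prefix code in which the integer $q$ has length at most $3+2\log_2(1+|q|)$. On $\mathcal G$, a coordinate from stage $j$ has $|\theta_a|\le2^j$, so

$$1+|q_a|\le8^j\Lambda_a,\qquad\Lambda_a=2+(1+|Z_a|)/V_a .$$

The $\Lambda_a$ are independent and identically distributed with a finite mean, and there are at most $D=\sum_j2jk_j$ of them. By Markov's inequality, $\prod_a\Lambda_a\le(\mathbb E\Lambda_1)^D/\delta$ with probability at least $1-\delta$. On this event and $\mathcal G$, the total length is at most $C\sum_jj^2k_j+2\log_2(1/\delta)$.

Merge all sequences with a longer code into a single value of $T_\omega$. This gives the bound on $B$. By (10), the expected error is at most $4\delta+\sqrt2\,\delta+\delta\le7\delta$. ∎

### 3.1. Proof of Theorem 1

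Inequality (2) is Lemma 1. For (3) it remains to remove the seed. We first reduce it to a few bits, as in Newman (1991), and then read those bits from the data.

Let $\Theta_0\subset\Theta$ be a $\delta$-net with at most $(1+2R/\delta)^n$ points, where $R=\sup_\Theta|\theta|$. Put $S=\lceil\delta^{-2}\log(2\,\#\Theta_0)\rceil$. By Hoeffding's inequality there are seeds $\omega_0,\dots,\omega_{S-1}$ with

$$\frac1S\sum_i\|P_\theta-Q_\theta^{\omega_i}\|\le8\delta\qquad\text{for all }\theta\in\Theta_0 .$$

Let $\iota(x)=\lfloor Mx_1\rfloor\bmod S$, and define

$$T(x)=\big(\iota(x),\,T_{\omega_{\iota(x)}}(x)\big).$$

Let $f_\theta(x)$ be the density of $Q^{\omega_i}_\theta$ at $x$, with $i=\iota(x)$. Then $f_\theta$ is $p_0$ times a function of $T$.

For any integrable function $f$ we have $\int_{\{\iota=i\}}f\to S^{-1}\int f$ as $M\to\infty$. So for large $M$, $\int|p_\theta-f_\theta|\le17\delta$ for all of the finitely many $\theta\in\Theta_0$. After normalization, $f_\theta$ defines a distribution $Q_\theta$ with $\|P_\theta-Q_\theta\|\le17\delta$. For any other $\theta$, use the distribution of the nearest point of the net, at an extra cost of at most $\delta$. By the factorization theorem, $T$ is sufficient for $\{Q_\theta\}$. Hence $T$ is $18\delta$-sufficient.

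The statistic has at most $S2^B$ values, and $\log S\le C\log(n/\delta)+CL$. If $L\ge2$, then $R>2^j\delta$ for all $j\le L$, so $k_j\ge1$ for these $j$. Therefore $L\le1+\sum_jk_j$, and (3) follows.

Finally, $k_j=0$ when $2^j\ge R/\delta$, and for a star-shaped class $k_j\le k(\mathcal M,\delta)$. This gives (4). ∎

### 3.2. Remarks on the bounds

Some logarithmic factor in (4) is necessary. For a line segment of length $R$ we have $k\le1$, while a nearly sufficient statistic must distinguish on the order of $R$ well separated means. We do not know the best power of the logarithm.

Theorem 1 concerns sufficiency as defined in Section 1.1. One could ask only that the experiment generated by $T$ be close to (1) in Le Cam distance. The upper bounds carry over to this weaker requirement. We prove matching lower bounds for it only for the classes in Theorem 2. We also do not treat an unknown covariance, although the lower bounds clearly remain valid there.

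## 4. Smooth and shape-constrained means

In this section constants may depend on the class, on $\beta$ and on $c_0$. The notation $\lesssim_\delta$ allows them to depend on $\delta$ as well. We use three norm bounds, (15)–(17), which are proved in Section 6.

### 4.1. Confidence subspaces

We bound $k(s\mathcal M,\delta)$ for $0<s\le1$. Each of the classes has radius $R\lesssim\sqrt N$, by (16) and the decomposition in the next paragraph. So $k(s\mathcal M,\delta)=0$ when $s^2N\le c\delta^2$.

*Besov balls.* For $\mu\in\mathcal B^\alpha_{p,q}$ there are piecewise polynomials $\mu_i$ of degree at most $\alpha$, on the $2^i$ dyadic intervals, with $\|\mu-\mu_i\|_{L_p}\lesssim2^{-i\alpha}$ (DeVore and Lorentz, 1993). Put $d_i=\mu_i-\mu_{i-1}$. On each of these intervals, consider the supremum of $|d_i|$ plus the variation of $d_i$. By the equivalence of norms on polynomials, these $2^i$ numbers have $\ell_p$ norm $\lesssim2^{-i(\alpha-1/p)}$. Their $\ell_2$ norm is therefore $\lesssim2^{-i(\alpha'-1/2)}$, and (16) gives

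$$\|d_i\|_\Sigma\lesssim\sqrt N\,2^{-i(\alpha'+\beta/2)}\qquad\text{for }i\le J.$$

For $i>J$ each interval holds at most one design point, so $\|d_i\|_\Sigma\lesssim n^{(1/2-1/p)_+}2^{-i(\alpha-1/p)}$. These terms sum to $O(n^{1/2-\alpha'})$, which is the preceding bound at $i=J$. Since $\mu_i\to\mu$ uniformly, $\|\mu-\mu_i\|_\Sigma\lesssim\sqrt N2^{-i(\alpha'+\beta/2)}$ for $i\le J$. A fixed space of piecewise polynomials then gives

$$k(s\mathcal B^\alpha_{p,q},\delta)\lesssim_\delta(s^2N)^{1/(2\alpha'+\beta)}. \tag{11}$$

*The classes $\mathcal V_r$.* For a block $I$ of length $\ell$, put

$$x_I=\sqrt N\,\ell^{(w-1)/2}|\nu|(I).$$

On $I$, the mean differs from a polynomial of degree less than $r$ by a function with variation at most $\ell^{r-1}|\nu|(I)$. For a partition $\mathcal P$ into blocks, let $F_{\mathcal P}$ be the space of piecewise polynomials of degree less than $r$. By (15),

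$$\operatorname{dist}(\mu,F_{\mathcal P})^2\lesssim\sum_{I\in\mathcal P,\ \#I>1}x_I^2 . \tag{12}$$

For a uniform partition and $\mu\in s\mathcal V_r$, the sum is at most $s^2N\ell^{w-1}$. Hence

$$k(s\mathcal V_r,\delta)\lesssim_\delta(s^2N)^{1/(w-1)}. \tag{13}$$

*The classes $\mathcal S_r$.* Because $\nu$ is positive, the data give an upper estimate of its local mass. Assume $s^2N\ge1$, and let $K\le n$ be a power of two with $K\asymp(s^2N)^{1/(w+1)}$.

Call $I=(x,x+\ell]$ *interior* if it has at least $r$ blocks of the same length on each side. Let $\Delta_\ell$ be the forward difference with step $\ell$, and write $Y(i/n)=Y_i$. For an interior block define

$$\hat x_I=\frac{\sqrt N\,\ell^{\tau/2}}{(r-1)!\,\#I}\sum_t\Delta^r_\ell Y(t),$$

where $t$ runs over the design points in $(x-r\ell,x+\ell]$. This is $\sqrt N\ell^{\tau/2}$ times a bounded combination of $2r+1$ block averages. By (17), its variance is bounded by a constant.

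Let $M_r\ge0$ be the cardinal B-spline of order $r$. It vanishes outside $(0,r]$, and its integer translates sum to one. We have

$$\Delta^r_\ell\mu(t)=(r-1)!\,\ell^{r-1}\int M_r\big((u-t)/\ell\big)\,d\nu(u).$$

Thus $\bar x_I=\mathbb E\hat x_I$ equals $\sqrt N\ell^{(w-1)/2}\int\kappa_I\,d\nu$, for a function $0\le\kappa_I\le1$ that equals one on $I$ and is supported on $2r+1$ blocks. In particular $\bar x_I\ge x_I$. At *depth* $i$, meaning $\ell=2^{-i}/K$, the interior blocks satisfy

$$\sum_I\bar x_I\lesssim s\sqrt N\,\ell^{(w-1)/2}\lesssim K2^{-i(w-1)/2}.$$

Start from the $K$ blocks of depth zero and split recursively. A block of depth $i$ with more than one point is halved if it is not interior, or if $\hat x_I>\lambda_i$. Here $\lambda_i=C_1\sqrt{i+1}$ and $C_1$ is a large constant. The expected number of splits at depth $i$ is at most

$$2r+\frac2{\lambda_i}\sum_I\bar x_I+K2^i\exp(-c\lambda_i^2).$$

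The final partition $\mathcal P$ therefore has $\mathbb E\,\#\mathcal P\lesssim K+\log n$.

The Gaussian tail bound gives $\bar x_I\,\mathbb P(\hat x_I\le\lambda_i)\lesssim\lambda_i$. Consequently,

$$\mathbb E\sum_{I\in\mathcal P,\ \#I>1}x_I^2\le\sum_i\sum_I\bar x_I^2\,\mathbb P(\hat x_I\le\lambda_i)\lesssim\sum_i\lambda_iK2^{-i(w-1)/2}\lesssim K.$$

By Markov's inequality, with probability at least $1-\delta$ both quantities are within a factor $2/\delta$ of these bounds.

Now cut each block of $\mathcal P$ into $m$ equal blocks, or into single points if it has fewer than $m$. This multiplies the sum in (12) by at most $m^{-(w-1)}$. Take for $m$ a power of two of order $(K/\delta^3)^{1/(w-1)}$, with a large enough constant. Then

$$k(s\mathcal S_r,\delta)\lesssim_\delta(K+\log n)\,K^{1/(w-1)}. \tag{14}$$

### 4.2. Proof of Theorem 2

*Upper bounds.* Insert (11), (13) or (14) into (3), with $s=2^{-j}$. For $\mathcal S_r$, use (13) at the scales where $s^2N<1$; these contribute $O_\delta(\log^2n)$. Apart from the factor $j^2$, the remaining terms decay geometrically. So $b(\mathcal M,\delta)\lesssim_\delta n^\gamma$ for every fixed $\delta$. If $b_n/n^\gamma\to\infty$, we may let $\delta$ tend to zero slowly and obtain asymptotically sufficient statistics with $b_n$ bits.

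*Lower bounds.* We apply Lemma 3 of Section 5. Fix a smooth function $\varphi$ that is positive on $(0,1)$ and zero elsewhere. On each block $(x,x+\ell]$ with $\ell\ge2/n$, place the bump $A\varphi((t-x)/\ell)$. By (16) and (17), the whitened bumps satisfy condition (ii) of Lemma 3, with

$$\sigma^2\asymp A^2N\ell^\tau$$

and a constant $\kappa>0$. Let $a_0$ be as in that lemma, and put $\varepsilon=24\delta/\kappa^2$. We take $\delta$ small enough that $\varepsilon\le a_0$.

In each case below, $Km=1/\ell$. We choose the smallest $\ell\ge2/n$ for which the largest admissible amplitude gives $\sigma\sqrt K\ge\varepsilon$, and then reduce $A$ to get equality. Lemma 3 shows that (6) fails for every randomized statistic with at most $a_0/\ell$ bits.

In the first three cases take $\theta(l)=0$. For Besov balls we use the standard fact that a sum of these bumps with amplitudes $A_i$ has Besov norm $\lesssim\ell^{1/p-\alpha}\|(A_i)\|_{\ell_p}$.

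- For $\mathcal B^\alpha_{p,q}$ with $p\ge2$, take $m=1$ and $A\le c\ell^\alpha$. The largest amplitude gives $\sigma^2K\asymp N\ell^{2\alpha+\beta}$.
- For $\mathcal B^\alpha_{p,q}$ with $p<2$, take $K=1$ and $A\le c\ell^{\alpha-1/p}$. This gives $\sigma^2\asymp N\ell^{2\alpha'+\beta}$.
- For $\mathcal V_r$, take $K=1$ and $A\le c\ell^{r-1}$. This gives $\sigma^2\asymp N\ell^{w-1}$.

For $\mathcal S_r$, a bump can only be added where $\nu$ has enough mass. We hide the location of that mass from the statistic. Divide $(0,1]$ into $K\asymp N^{1/(w+1)}$ dyadic cells, and divide each cell into $m$ blocks.

Rescale a cell to $(0,1]$, and let $U_l$ be the uniform distribution on its $l$th block. Let $\pi_l$ be the polynomial of degree less than $r$ that has the same moments of orders $0,\dots,r-1$ as $U_l$. Then $|\pi_l|\le C_r$ on $(0,1]$. The measure

$$U_l+(C_r-\pi_l(u))\,du$$

is positive and has mass $C_r$, and its moments of order less than $r$ do not depend on $l$. Given $l=(l_1,\dots,l_K)$, put $a/K$ times the measure with index $l_c$ on cell $c$, where $a$ is a small constant. This defines a mean in $\mathcal S_r$, and we let $\theta(l)$ be its whitened version.

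Changing $l_c$ changes the mean only on cell $c$, because the moments agree. The change has supremum and variation $\lesssim aK^{-r}$. By (16) its squared norm is $\lesssim a^2NK^{-(w+1)}\asymp a^2$. So condition (i) holds when $a$ is small.

On block $l_c$ the density of $\nu$ is at least $a/(K\ell)$. A bump of either sign can therefore be added there if $A\le ca\ell^{r-1}/K$, and it does not change the total mass. This gives condition (iii). The largest amplitude has $\sigma^2K\asymp Km^{-(w-1)}$, so $m\asymp(K/\delta^2)^{1/(w-1)}$ and

$$1/\ell=Km\asymp N^{w/(w^2-1)}\delta^{-2/(w-1)} .$$

In every case, for large $n$, we have obtained $1/\ell\gtrsim\min(n,\delta^{-c'}n^\gamma)$, with $c'>0$ and with constants that do not depend on $\delta$. This proves (b) and the lower bound in (a). When $\gamma<1$, letting $\delta\to0$ shows that $b_n/n^\gamma\to\infty$ is necessary.

*Linear statistics.* A linear statistic is equivalent to $\Pi X$ for an orthogonal projection $\Pi$. Take the bumps $e_1,\dots,e_m$ used for $\mathcal V_r$, for which $\sigma=\varepsilon$. Each is a difference of two members of $\mathcal S_r$. For this pair the total variation distance is at least $|e_l|/3$ for $X$, and at most $|\Pi e_l|/2$ for $\Pi X$. So (6) gives

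$$|\Pi e_l|\ge2(\kappa\sigma/3-4\delta)\ge\kappa\sigma/3 .$$

Condition (ii) gives $\sum_l|\Pi e_l|^2\le\sigma^2\operatorname{rank}\Pi$. Hence $\operatorname{rank}\Pi\ge\kappa^2m/9$, which proves (c). ∎

## 5. Bounding the loss in two-point tests

The following lemma is a Gaussian version of the index problem of one-way communication (Kremer, Nisan and Ron, 1999). Its first step, bounding Fisher information by the number of bits, is as in Barnes, Han and Özgür (2020). Here the pair to be tested may have a base point that depends on the index, which is what the shape-constrained classes require.

**Lemma 3.** *Let $0<\kappa\le1$ and $a_0=(\kappa^2/24)^6$. Suppose that we have points $\theta(l)\in\Theta$ for $l\in\{1,\dots,m\}^K$, and vectors $e_{c,i}$ for $c\le K$ and $i\le m$, such that*

*(i) $|\theta(l)-\theta(l')|\le a_0$ when $l$ and $l'$ differ in one coordinate;*

*(ii) $|e_{c,i}|\ge\kappa\sigma$, and $|\sum x_{c,i}e_{c,i}|^2\le\sigma^2\sum x_{c,i}^2$ for all real $x_{c,i}$;*

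*(iii) $\theta(l)+\sum_cz_ce_{c,l_c}\in\Theta$ for all $l$ and all signs $z_c$.*

*Assume that $\varepsilon=\sigma\sqrt K\le a_0$. Then for every randomized statistic $T$ with at most $2^{a_0Km}$ values there are $\theta,\theta'\in\Theta$ with*

$$\|P_\theta-P_{\theta'}\|-\|P^T_\theta-P^T_{\theta'}\|\ge\kappa^2\varepsilon/4 .$$

*Proof.* Let $A_1(\theta,e)$ and $A_2(\theta,e)$ be the $L_1(P_\theta)$ and $L_2(P_\theta)$ norms of $\mathbb E_\theta[\langle e,Z\rangle\mid T]$. The first is the $\ell_1$ norm of the derivative of $P^T_\theta$ in the direction $e$. Since $\int|\partial_e\partial_hp_\theta|\le\sqrt2\,|e||h|$, we have

$$|A_1(\theta,e)-A_1(\theta',e)|\le\sqrt2\,|e|\,|\theta-\theta'| .$$

A distribution with mean $x$ has Kullback–Leibler divergence at least $|x|^2/2$ from $\mathcal N(0,I)$. So $\mathbb E_\theta|\mathbb E_\theta[Z\mid T]|^2$ is at most twice the entropy of $T$, and hence at most $2a_0Km$. By (ii), for every $\theta$ the average of $A_1(\theta,e_{c,i})$ over $(c,i)$ is at most $\sigma\sqrt{2a_0}$.

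Draw $l$ and $c$ uniformly, and obtain $l'$ by drawing the $c$th coordinate of $l$ again. Then $l'$ is independent of $(c,l_c)$. By (i),

$$\mathbb EA_1(\theta(l),e_{c,l_c})\le\mathbb EA_1(\theta(l'),e_{c,l_c})+\sqrt2\,\sigma a_0\le3\sigma\sqrt{a_0}.$$

Hölder's inequality gives $A_2^2\le A_1^{2/3}(3|e|^4)^{1/3}$, so

$$\mathbb EA_2(\theta(l),e_{c,l_c})^2\le3\sigma^2a_0^{1/3}.$$

Now draw independent uniform signs and put $h=\sum_cz_ce_{c,l_c}$. Then $|h|\le\varepsilon$, $\mathbb E|h|^2\ge\kappa^2\varepsilon^2$, and $\mathbb EA_2(\theta(l),h)^2\le3\varepsilon^2a_0^{1/3}$. By Taylor's formula,

$$\mathbb E\|P^T_{\theta(l)+h}-P^T_{\theta(l)}\|\le\tfrac12\mathbb EA_2(\theta(l),h)+\tfrac12\varepsilon^2\le2\varepsilon a_0^{1/6}=\kappa^2\varepsilon/12 .$$

For the full data, $\|P_{\theta+h}-P_\theta\|=2\Phi(|h|/2)-1\ge|h|/3$, because $|h|\le1$. The mean of this lower bound is at least $\mathbb E|h|^2/(3\varepsilon)\ge\kappa^2\varepsilon/3$. Subtracting proves the lemma. ∎

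## 6. Haar basis bounds

For a vector $x$ and a block $I$, let $\operatorname{var}_Ix$ be the sum of the absolute increments of $x$ within $I$. Let $\operatorname{ave}_Ix$ be its average on $I$.

**Lemma 4.** *Assume (7). For any partition $\mathcal P$ into blocks, if $\bar x$ equals $\operatorname{ave}_Ix$ on each $I\in\mathcal P$, then*

$$\|x-\bar x\|_\Sigma^2\lesssim\sum_{I\in\mathcal P}(\#I)^\tau(\operatorname{var}_Ix)^2 . \tag{15}$$

*If all blocks of $\mathcal P$ have length $\ell$, then*

$$\|x\|^2_\Sigma\lesssim N\ell^\tau\sum_{I\in\mathcal P}\big(\max_I|x|+\operatorname{var}_Ix\big)^2 . \tag{16}$$

*For any block $I$,*

$$\operatorname{Var}(\operatorname{ave}_I\xi)\lesssim(\#I)^{-\tau}\quad\text{and}\quad\|x\|_\Sigma\gtrsim(\#I)^{\tau/2}|\operatorname{ave}_Ix| . \tag{17}$$

*Proof.* By (7) we may take $\Sigma=\Sigma_0$. The vector $x-\bar x$ has Haar coefficients only on blocks $B$ contained in some $I\in\mathcal P$. The squared coefficient on $B$ is at most $\#B\,(\operatorname{var}_Bx)^2$, and it has weight $(\#B)^\beta$. Among the blocks $B\subset I$ of one size, $\sum(\operatorname{var}_Bx)^2\le(\operatorname{var}_Ix)^2$. Summing over the sizes gives (15), because $\tau>0$.

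For (16), the coefficients of $\bar x$ have weights at most $(n\ell)^\beta$, and $|\bar x|^2\le n\ell\sum_I\max_I|x|^2$.

The functional $\operatorname{ave}_I$ has coefficient $\pm(\#B)^{-1/2}$ on each block $B$ that strictly contains $I$, and coefficient $n^{-1/2}$ on the constant. This gives the variance bound in (17). The second bound follows from the first by the Cauchy–Schwarz inequality. ∎

The last lemma is a discrete form of the classical fact that the Haar system is a Riesz basis of the Sobolev spaces of order between $-1/2$ and $1/2$.

**Lemma 5.** *If $\xi$ is stationary, with a spectral density between two positive multiples of $|\lambda|^\beta$ on $[-\pi,\pi]$, where $-1<\beta\le0$, then (7) holds.*

*Proof.* For a sequence $x$ on $\mathbb Z$, put $[x]_t^2=\int_{-\pi}^\pi|\hat x(\lambda)|^2|\lambda|^t\,d\lambda$. Write $x=\sum_{i\ge1}x_i$, where $x_i$ is the projection onto the Haar vectors of length $2^i$.

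We have $\hat x_i(\lambda)=\hat h_i(\lambda)a(2^i\lambda)$. Here $a$ is $2\pi$-periodic with mean square $|x_i|^2$, and $|\hat h_i(\lambda)|^2\lesssim2^i\min(|2^i\lambda|^2,|2^i\lambda|^{-2})$. Integrating over one period of $a$ at a time gives $[x_i]_t^2\lesssim2^{-it}|x_i|^2$ for $|t|<1$.

Apply the Cauchy–Schwarz inequality with exponents $t\pm\eta$, for a small $\eta>0$. The inner product of $x_i$ and $x_l$ in the norm $[\cdot]_t$ is then at most

$$C\,2^{-\eta|i-l|/2}\,2^{-it/2}|x_i|\,2^{-lt/2}|x_l| .$$

Hence $[x]_t^2\lesssim\sum_i2^{-it}|x_i|^2$. For the reverse inequality, pair $x$ with $y=\sum_{i\le i_0}2^{-it}x_i$, use the upper bound for $[y]_{-t}$, and let $i_0\to\infty$.

Take $t=\beta$ and $x$ supported on $\{1,\dots,n\}$. The levels $i\le J$ give the wavelet part of $x^{\mathsf T}\Sigma_0x$. The levels $i>J$ give $\sum_{i>J}2^{-i\tau}(x^{\mathsf T}\mathbf 1)^2\asymp n^{-\tau}(x^{\mathsf T}\mathbf 1)^2$, which is the contribution of the constant. Since $x^{\mathsf T}\Sigma x\asymp[x]_\beta^2$, this proves (7). ∎
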